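# A Tauberian conditional limit theorem for random walks under extreme deviation, and its exact range

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonnegative i.i.d. variables $X_1,\dots,X_n$ are conditioned on $X_1+\dots+X_n\ge na_n$, where $a_n\to\infty$. We assume only that their moment generating function is equivalent at $+\infty$ to that of a regular light tailed density $c_0e^{-g}$, such as a Weibull density with shape larger than 1. The tilted law approximates the conditional law of $X_1$ in variation norm, for all such distributions, if and only if $g(a_n)=O(n^2)$. Beyond this range, one bounded density yields every probability law as a subsequential limit of the standardized summand. When the equivalence holds with a regular remainder and $g$ satisfies an analyticity condition, we compute the worst limiting Kullback–Leibler distance exactly. When it is finite, the possible limits are the centered laws in the Kullback–Leibler ball of that radius around the normal law.

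## 1 Introduction

Consider a sample $X_1^n:=(X_1,\dots,X_n)$ from a law $P$ with unbounded support in $\mathbb R_+$, and its sum $S_1^n$. We study the first summands given the extreme exceedance
$$A_n:=(S_1^n\ge na_n),\qquad a_n\to\infty .$$
Throughout, $\Phi(t):=E\exp tX_1$ is finite for all $t$. The first three derivatives of $\log\Phi$ are denoted $m$, $s^2$ and $\mu_3$. The tilted law at the point $a_n$ is
$$\Pi^{a_n}(dx):=\frac{e^{t_nx}}{\Phi(t_n)}P(dx),\qquad m(t_n)=a_n .$$
The Gibbs conditional principle asserts that, given $A_n$, the law of $X_1^k$ is close to $(\Pi^{a_n})^{\otimes k}$.

At a fixed level this is classical; see Csiszár [10], Dembo and Zeitouni [11], and Asmussen and Glynn [1]. For the point condition $(S_1^n=na)$, Diaconis and Freedman [12] obtain uniformity in $a$ from uniform smoothness and moment assumptions on the tilted family.

Broniatowski and Cao [7] treat $a_n\to\infty$ for densities $c_0\exp(-(g-q))$ with $g$ regular and $q$ small. They first prove an Abelian theorem, which evaluates $\Phi$, $m$ and $s^2$ and gives $\mu_3/s^3\to0$. An Edgeworth expansion then yields conditional limit theorems under growth conditions on $a_n$; see also [8, 9]. For a Weibull density with shape $\alpha$, their condition under exceedance reads $a_n^\alpha=o(\sqrt n)$. Biret, Broniatowski and Cao [6] reach $a_n^\alpha=O(n)$.

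We determine how far the conclusion of the Abelian theorem can carry the principle under exceedance. Let $\Phi_0$ be the moment generating function of a density satisfying hypothesis (H1) below, which covers those of [7]. Put $\lambda_n:=g'(a_n)/\sqrt{g''(a_n)}$, which is of order $\sqrt{g(a_n)}$. For fixed $k$ the results are as follows.

1. The principle holds in variation norm for every $P$ with $\Phi\sim\Phi_0$ **if and only if $\lambda_n=O(n)$**. No density is required. In the Weibull case the condition is $a_n^\alpha=O(n^2)$. When it fails, the standardized summand can have every law as a limit point.

2. Suppose that $\Phi/\Phi_0=1+O(e^{-W})$, with $W$ a remainder function as in Section 2. Assume the analyticity hypothesis (H2), which both examples of [7] satisfy. The largest possible upper limit of the Kullback–Leibler distance is then exactly
$$\mathfrak c=\pi\sqrt2\ \limsup_{n\to\infty}\frac{k\,\lambda_n}{n\sqrt{W(g'(a_n))}} .$$
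For $k=1$ and $\mathfrak c<\infty$, the possible limit points of the standardized summand are exactly the centered laws within Kullback–Leibler distance $\mathfrak c$ of the normal law.

3. If $\Phi=\Phi_0+O(\Phi_0^{1-\varepsilon})$ for some $\varepsilon>0$, the principle holds for every $a_n\to\infty$.

The upper bounds are proved for all blocks $k_n=o(n)$, the condition in item 1 becoming $k_n\lambda_n=O(n)$. The matching lower bounds are proved for such blocks when $k_n=O(n/\sqrt{\log n})$ or $g(a_n)/\log n\to\infty$.

The counterexamples rest on one mechanism. Moving the mass near $a_n$ onto a lattice with a span of $\ell$ standard deviations changes $\Phi$ only by a relative amount of about $e^{-2\pi^2/\ell^2}$. On the other hand, an overshoot of one lattice step costs a factor $e^{-\lambda_n\ell}$. Minute displacements of the lattice points can then impose a second constraint on the sample, which is obeyed whenever it costs less than the overshoot.

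Section 2 fixes the hypotheses. Section 3 derives an entropy bound from a local limit estimate, and Section 4 deduces the positive results. Section 5 constructs the examples which show that they are sharp. Three technical lemmas are proved in the Appendix.

Several tools are borrowed. The passage from long to short blocks is Csiszár's [10]. Band limited test functions appear in local limit theory in Stone [15]; ours is built on Ingham's kernel [14], in the spirit of the Beurling–Selberg minorants [17]. The contour estimate for lattice sums is the usual one for the trapezoidal rule [16]. The Tauberian theorems closest to our setting are those of [13] and [3]. They recover tails or densities from $\Phi$ under side conditions, and do not deal with conditional laws.

## 2 Notation and hypotheses

The reference law $P_0$ has moment generating function $\Phi_0$ and a bounded density
$$p_0(x)=c_0\exp\big(-(g(x)-q(x))\big),\qquad x\in\mathbb R_+ .$$

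**(H1)** On some half line $[x_0,\infty)$ the function $g$ is $C^2$ with $g''>0$. At infinity, $h:=g'\to\infty$ and $q\to0$. The inverse $\psi$ of $h$ has a regularly varying derivative, with index $\gamma-1$, $\gamma\ge0$.

The classes $R_\beta$ and $R_\infty$ of [7] satisfy (H1), with $\gamma=1/\beta$ and $\gamma=0$ respectively. We take $x_0$ so large that $|q|\le1$ on $[x_0,\infty)$ and $t_0:=h(x_0)\ge2$. For $t\ge t_0$ put
$$\sigma(t):=\sqrt{\psi'(t)},\qquad \lambda(t):=t\sigma(t),\qquad g^*(t):=t\psi(t)-g(\psi(t)).$$
The function $\lambda$ is regularly varying with positive index, and Karamata's theorem [4] gives
$$\lambda(t)^2\sim(1+\gamma)\,g(\psi(t)).\tag{2.1}$$
To the levels $a_n$ we attach $\tau_n:=h(a_n)$, $\sigma_n:=\sigma(\tau_n)$ and $\lambda_n:=\lambda(\tau_n)$.

Hypothesis (H1) is always in force. The next one is used only for lower bounds with a remainder.

**(H2)** $q=0$, and there is $\vartheta>0$ such that, for large $x$, $g$ extends holomorphically to the disc $|z-x|<\vartheta h(x)/h'(x)$. Moreover $g''(z)/g''(x)\to1$ whenever $x\to\infty$ and $|z-x|=o(h(x)/h'(x))$.

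**Example 2.1 (Weibull density).** For $\alpha>1$, the function $g(x)=x^\alpha-(\alpha-1)\log x$ satisfies (H1) and (H2), and $\lambda_n^2\sim\frac{\alpha}{\alpha-1}a_n^\alpha$.

**Example 2.2 (A rapidly varying density).** The function $g(x)=e^{x-1}$ satisfies (H1) and (H2), and $\lambda_n^2=e^{a_n-1}$.

**Class $\mathcal C$.** It consists of all laws $P$ on $\mathbb R_+$ with $\Phi(t)/\Phi_0(t)\to1$ as $t\to+\infty$.

**Class $\mathcal C(W)$.** A *remainder function* is a positive continuous $W$ on $[t_0,\infty)$ such that $W\to\infty$, $W=o(\lambda^2)$, and $W(t')\sim W(t)$ whenever $t'\sim t\to\infty$. The class $\mathcal C(W)$ consists of all laws on $\mathbb R_+$ with
$$\Phi(t)/\Phi_0(t)=1+O(e^{-W(t)}),\qquad t\to+\infty .$$
Both definitions involve real $t$ only.

Let $\mathcal N$ be the standard normal law and $\phi$ its density. The following lemma is a standard application of Laplace's method (compare [2, 7]). The Appendix proves it in the form needed here.

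**Lemma 2.1.** *(a) If $t\to\infty$ and $y=o(\lambda(t))$, then $x=\psi(t)+\sigma(t)y$ satisfies $h(x)\sim t$ and $\sigma(t)^2g''(x)\to1$. Moreover*
$$\Phi_0(t)\sim c_0\sqrt{2\pi}\,\sigma(t)e^{g^*(t)},\qquad \frac{\log\Phi_0(t)}t\to\infty,\qquad \liminf\frac{\log\Phi_0(t)}{\lambda(t)^2}>0 .\tag{2.2}$$
*Under the tilt of $P_0$ with parameter $t$, the density of $(X-\psi(t))/\sigma(t)$ is uniformly bounded for large $t$ and tends to $\phi$ in $L^1$.*

*(b) Let $P\in\mathcal C$. Then $m=\psi+o(\sigma)$, $s\sim\sigma$, $\mu_3/s^3\to0$ and $t_n=\tau_n+o(1/\sigma_n)$. Uniformly for real $u$ in any range $|u|=o(\lambda_n)$,*
$$\log\int e^{u(x-a_n)/\sigma_n}\,\Pi^{a_n}(dx)=\frac{u^2}2+o(1+u^2).\tag{2.3}$$

Write $K(\mu,\nu):=\int\log\frac{d\mu}{d\nu}\,d\mu$, with value $\infty$ unless $\mu\ll\nu$. Let $P^k_{A_n}$ be the law of $X_1^k$ given $A_n$, and set
$$K_{n,k}:=K\big(P^k_{A_n},(\Pi^{a_n})^{\otimes k}\big),\qquad d_{n,k}:=\sup_B\big|P^k_{A_n}(B)-(\Pi^{a_n})^{\otimes k}(B)\big| .$$
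Pinsker's inequality gives $2d_{n,k}^2\le K_{n,k}$. For $0\le\mathfrak c<\infty$ let
$$\mathcal B_{\mathfrak c}:=\Big\{\nu:\ K(\nu,\mathcal N)\le\mathfrak c,\ \int y\,\nu(dy)=0\Big\},$$
and let $\mathcal B_\infty$ be the set of all probability laws on $\mathbb R$.

The letters $c$ and $C$ denote positive constants which do not depend on $n$. Inequalities are meant for large $n$, and the index $n$ is often dropped.

## 3 A local limit estimate and an entropy bound

In this section $P$ need not belong to $\mathcal C$, and $\sigma_n$ may be any positive sequence. All statements also hold along subsequences. Put
$$Y_i:=\frac{X_i-a_n}{\sigma_n},\qquad Z_r:=Y_1+\dots+Y_r,\qquad \Lambda:=t_n\sigma_n .$$
The symbols $\mathbf P,\mathbf E$ refer to i.i.d. sampling under $\Pi^{a_n}$. Under this sampling $Y_1$ is centered, with law $\bar\Pi$ and characteristic function $\varphi_n$. Let $Q$ be the law of $Y_1^n$ given $A_n$, when sampling under $P$. Then
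$$\frac{dQ}{d\bar\Pi^{\otimes n}}=\frac{e^{-\Lambda Z_n}\mathbf 1_{Z_n\ge0}}{H_n(0)},\qquad H_r(x):=\mathbf E\big[e^{-\Lambda(Z_r+x)};\,Z_r+x\ge0\big].\tag{3.1}$$

We say that **condition $\mathsf L(T)$** holds for a sequence $T=T_n$ if $1\le T\le\Lambda$ for large $n$, and
$$\mathbf Ee^{uY_1}\to e^{u^2/2}\quad\text{for all real }u,\tag{3.2}$$
$$\sup_{|y|\le T}|\varphi_n(y)-e^{-y^2/2}|\to0,\qquad \int_{-T}^T|\varphi_n(y)|^2dy=O(1).\tag{3.3}$$

**Lemma 3.1.** *Under $\mathsf L(T)$,*
$$\sup_x\mathbf P(x\le Z_r\le x+1/T)\le\frac{C}{T\sqrt r}\qquad\text{for all }r\ge2,\tag{3.4}$$
*and for every fixed $L>2\pi$,*
$$\inf_{|x|\le L}\mathbf P\Big(|Z_n-x|<\frac L{2T}\Big)\ge\frac{c_L}{T\sqrt n}.\tag{3.5}$$

*Proof.* **Step 1.** By (3.2), $\varphi_n(y)=1-(1+o(1))y^2/2+O(|y|^3)$. Hence $|\varphi_n(y)|\le e^{-y^2/4}$ on a fixed neighborhood of $0$. By (3.3), $|\varphi_n|\le\rho<1$ on the rest of $[-T,T]$, and the integral of $|\varphi_n|^r$ over that part is at most $C\rho^{r-2}$. In particular $\int_{-T}^T|\varphi_n|^r\le C/\sqrt r$.

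Let $F(u)=\int_{-1}^1\hat F(v)e^{iuv}dv$ with $\hat F$ continuous. Then
$$\mathbf EF(T(Z_r-x))=\frac1T\int_{-T}^T\hat F(y/T)e^{-ixy}\varphi_n(y)^r\,dy .$$
This is $O(1/(T\sqrt r))$ uniformly in $x$. For $r=n$, rescaling $y$ by $\sqrt n$ and using dominated convergence gives
$$T\sqrt n\;\mathbf EF(T(Z_n-x))\to\sqrt{2\pi}\,\hat F(0)\quad\text{uniformly for bounded }x.\tag{3.6}$$

**Step 2.** Let
$$G(u):=\int_{-1/2}^{1/2}\cos(\pi v)e^{iuv}dv=\frac{2\pi\cos(u/2)}{\pi^2-u^2}.$$
Both $G^2$ and $u^2G^2$ are integrable, with Fourier transforms supported in $[-1,1]$. Plancherel's identity gives $\int u^2G^2=\pi^2\int G^2$.

Since $G^2$ is bounded below on $[0,1]$, the choice $F=G^2$ proves (3.4). The function $F=(L^2/4-u^2)G^2$ is bounded and is nonpositive for $|u|\ge L/2$. Its integral is $(L^2/4-\pi^2)\int G^2>0$. So (3.6) proves (3.5). ∎

**Proposition 3.1.** *Assume $\mathsf L(T)$.*

*(a) If $k_n=o(n)$, then*
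$$\limsup K_{n,k_n}\le2\pi\limsup\frac{k_n\Lambda_n}{nT_n}.$$

*(b) If $\limsup K_{n,1}\le\mathfrak c<\infty$, the laws of $Y_1$ under $Q$ are tight, and all their weak limit points lie in $\mathcal B_{\mathfrak c}$.*

*Proof.* Fix $L>2\pi$. Cut $\mathbb R_+$ into intervals of length $1/T$, and use (3.4) together with $\Lambda\ge T$. Then use (3.5) with $x=L/(2T)$. This gives
$$\sup_xH_r(x)\le\frac C{T\sqrt r},\qquad H_n(0)\ge\frac{c_L}{T\sqrt n}e^{-L\Lambda/T}.\tag{3.7}$$

(a) Let $r=\lceil\varepsilon n\rceil$ with $0<\varepsilon<1$. By (3.1), the law of $Y_1^{n-r}$ under $Q$ has density $H_r(Z_{n-r})/H_n(0)$ with respect to $\bar\Pi^{\otimes(n-r)}$. Hence
$$K_{n,n-r}\le L\Lambda/T+C_{L,\varepsilon}.$$
The Kullback–Leibler distance to a product measure is superadditive over disjoint blocks, and $Q$ is exchangeable. Therefore
$$K_{n,k}\le\frac{L\Lambda/T+C_{L,\varepsilon}}{\lfloor(n-r)/k\rfloor}.$$
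Let $n\to\infty$, then $\varepsilon\to0$ and $L\to2\pi$.

(b) For $u,A>0$ the variational formula for $K$ gives
$$u\,E_Q\big[|Y_1|;|Y_1|>A\big]\le K_{n,1}+\log\big(1+e^{-A}\mathbf Ee^{(u+1)|Y_1|}\big).$$
Letting $n$, $A$ and $u$ tend to infinity in this order shows that $Y_1$ is uniformly integrable under $Q$.

By (3.7) with $L=7$, for $x\ge0$,
$$Q(Z_n\ge x)=e^{-\Lambda x}H_n(-x)/H_n(0)\le Ce^{-\Lambda(x-7)} .$$
Hence $E_QY_1=E_QZ_n/n\to0$, and every limit point $\nu$ is centered. Since $\bar\Pi\to\mathcal N$ weakly, joint lower semicontinuity of $K$ gives $K(\nu,\mathcal N)\le\mathfrak c$. ∎

## 4 Gibbs' conditional principles under Tauberian hypotheses

### 4.1 Without remainder

**Theorem 4.1.** *Suppose that $\mu_3(t)/s^3(t)\to0$ as $t\to\infty$ and that $k_nt_ns(t_n)=O(n)$. Then $K_{n,k_n}\to0$. In particular this holds for every $P\in\mathcal C$ when $k_n\lambda_n=O(n)$.*

*Proof.* We have $(1/s)'=-\mu_3/(2s^3)\to0$. Hence $ts(t)\to\infty$, so that $k_n=o(n)$. Also $s(t+u/s(t))\sim s(t)$ locally uniformly in $u$.

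Take $s(t_n)$ as the scale in Section 3. Taylor's formula for $\log\Phi$ gives (3.2). Thus $\varphi_n(y)\to e^{-y^2/2}$ locally uniformly, and $\mathsf L(T)$ holds for every constant $T\ge1$. Proposition 3.1 gives $\limsup K_{n,k_n}\le C/T$, with $C$ independent of $T$. Let $T\to\infty$. The last assertion follows from Lemma 2.1(b). ∎

### 4.2 With a remainder

A remainder on the real axis controls the characteristic function on a growing interval.

**Lemma 4.1.** *Let $P\in\mathcal C$, $w_n\to\infty$ and $w_n=o(\lambda_n^2)$. Assume that for every sequence $t'_n\sim\tau_n$,*
$$|\Phi(t_n')/\Phi_0(t_n')-1|\le e^{-(1+o(1))w_n}.$$
*Then $\mathsf L(b\sqrt{w_n})$ holds for every $0<b<\sqrt2$.*

*Proof.* By Lemma 2.1(b), only (3.3) has to be checked. Consider the entire function
$$D(z):=e^{-za_n/\sigma_n}\,\frac{(\Phi-\Phi_0)(t_n+z/\sigma_n)}{\Phi(t_n)} .$$
Fix $A>0$. The modulus of a moment generating function is at most its value at the real part. So (2.3) and the hypothesis give, uniformly for $|u|\le A\sqrt w$ and real $y$,
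$$\log|D(u+iy)|\le\frac{u^2}2+o(w),\qquad \log|D(u)|\le\frac{u^2}2-w+o(w).$$

Put $y_0:=\sqrt{2w}$. On the rectangle $|u|\le A\sqrt w$, $0\le y\le y_0$, consider the harmonic function
$$U(u,y):=\frac{u^2-(y_0-y)^2}2+\frac{u^2+y(y_0-y)}{A^2}.$$
It is at least $u^2/2-w$ on the lower side, and at least $u^2/2$ on the three other sides. By the maximum principle, $\log|D|\le U+o(w)$ on the rectangle. For $0\le y\le b\sqrt w$ this gives
$$\log|D(iy)|\le-\frac w2\Big((\sqrt2-b)^2-A^{-2}+o(1)\Big).$$
Taking $A$ large and using conjugation, $|D(iy)|\le e^{-cw}$ for $|y|\le b\sqrt w$.

Now
$$\varphi_n(y)=\frac{\Phi_0(t_n)}{\Phi(t_n)}\varphi_n^0(y)+D(iy),$$
where $\varphi^0_n$ is the characteristic function of $(X-a_n)/\sigma_n$ under the tilt of $P_0$ with parameter $t_n$. By Lemma 2.1 the corresponding densities are uniformly bounded and tend to $\phi$ in $L^1$. So $\varphi_n^0$ is bounded in $L^2(\mathbb R)$ and tends uniformly to $e^{-y^2/2}$. This proves (3.3). ∎

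Given a remainder function $W$ and block lengths $k_n$, set
$$\mathfrak c:=\pi\sqrt2\ \limsup_{n\to\infty}\frac{k_n\lambda_n}{n\sqrt{W(\tau_n)}}\ \in[0,\infty].\tag{4.1}$$

**Theorem 4.2.** *Let $P\in\mathcal C(W)$ and $k_n=o(n)$. Then $\limsup K_{n,k_n}\le\mathfrak c$. For $k_n=1$, every weak limit point of the law of $(X_1-a_n)/\sigma_n$ given $A_n$ lies in $\mathcal B_{\mathfrak c}$.*

*Proof.* Apply Lemma 4.1 with $w_n=W(\tau_n)$, then Proposition 3.1, where $\Lambda_n=\lambda_n+o(1)$. Let $b\to\sqrt2$. ∎

**Corollary 4.1.** *If $\Phi=\Phi_0+O(\Phi_0^{1-\varepsilon})$ at $+\infty$ for some $\varepsilon>0$, then $K_{n,k_n}\to0$ for all $a_n\to\infty$ and all $k_n=o(n)$.*

*Proof.* By (2.2), Lemma 4.1 applies with $w_n=\lambda_n^2\max(k_n/n,1/\lambda_n)$. For this choice $k_n\lambda_n/(n\sqrt{w_n})\le\sqrt{k_n/n}\to0$, and Proposition 3.1 concludes. ∎

## 5 Sharpness of the conditional principles

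### 5.1 Densities carrying combs

A *scheme* consists of an infinite set $\mathbb S$ of integers and, for each $n\in\mathbb S$:

- a span $\ell=\ell_n>0$;
- probability densities $\omega_{n,j}$, $j\in\mathbb Z$, on $[-1,1]$, all bounded by $2n$.

We require that, along $\mathbb S$,
$$\ell\to0,\qquad\theta:=\lambda_n\ell\to\infty,\qquad\lambda_n^2/\log n\to\infty.\tag{5.1}$$
The scheme is *$W$-admissible* if $\limsup\ell^2W(\tau_n)<2\pi^2$ along $\mathbb S$.

Write $a,\tau,\sigma,\lambda$ for $a_n,\tau_n,\sigma_n,\lambda_n$, and define
$$R^2:=\lambda\big(\ell^{-1}+\sqrt{\log n}\big),\qquad M:=\sqrt{R\lambda},\qquad\delta:=e^{-R^2}.$$
From (5.1),
$$\lambda+\ell^{-2}+\log n=o(R^2),\qquad R=o(M),\qquad M=o(\lambda).\tag{5.2}$$
We use the cutoff
$$\chi(y):=\frac RM\int_{-M}^M\phi\Big(\frac{R(y-v)}M\Big)dv .$$
It is entire. On $\mathbb R$ it is log-concave, with values in $(0,1)$. It satisfies
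$$\begin{gathered}1-\chi(y)\le e^{-R^2/8}\ \ (|y|\le M/2),\qquad \chi(y)\le e^{-R^2/2}\ \ (|y|\ge2M),\\ |\chi(y+iv)|\le\chi(y)\,e^{R^2v^2/(2M^2)}.\end{gathered}\tag{5.3}$$

Let $M'$ be the smallest element of $(\mathbb Z+\frac12)\ell$ which is at least $2M$. Define the window $J_n:=[a-\sigma M',a+\sigma M']$. We remove from $P_0$ the measure
$$\rho_n^-(dx):=\chi\big((x-a)/\sigma\big)\,p_0(x)\mathbf 1_{J_n}(x)\,dx$$
and replace it by a comb $\rho_n^+$. The comb has one tooth for each $j$ with $|j\ell|<M'$. This tooth has mass $\sigma\ell\,\chi(j\ell)\,p_0(a+\sigma j\ell)$ and is distributed as
$$a+\sigma(j\ell+\delta\zeta),\qquad\zeta\text{ having density }\omega_{n,j}.$$
The teeth are disjoint and lie in $J_n$. Put $\Delta_n(t):=\int e^{tx}(\rho_n^+-\rho_n^-)(dx)$.

**Lemma 5.1.** *Along $\mathbb S$, $\inf J_n\to\infty$, and the following quantities tend to $0$: the masses of $\rho_n^\pm$, the supremum of the density of $\rho_n^+$, and $\sup_{t\ge t_0}|\Delta_n(t)|/\Phi_0(t)$. If (H2) holds and the scheme is $W$-admissible, then also*
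$$\sup_{t\ge t_0}e^{W(t)}|\Delta_n(t)|/\Phi_0(t)\to0 .$$

The proof is in the Appendix.

**Lemma 5.2.** *Given countably many schemes, there is $P\in\mathcal C$ with a bounded density which has the following property. For each scheme there is an infinite set $\mathbb S'\subset\mathbb S$ such that $P=P_0-\rho_n^-+\rho_n^+$ on $J_n$ for all $n\in\mathbb S'$. If (H2) holds and all the schemes are $W$-admissible, one can take $P\in\mathcal C(W)$.*

*Proof.* Let $I:=[0,x_0+1]$. Run through the schemes so that each is visited infinitely often. At step $l$, choose $n_l>n_{l-1}$ in the current scheme so large that:

- its window lies to the right of $I$ and of all earlier windows;
- the quantities which tend to $0$ in Lemma 5.1 are at most $2^{-l-2}P_0(I)$.

Perform all the replacements. Restore total mass one by multiplying $p_0$ on $I$ by a constant, which lies in $[\frac12,\frac32]$. The resulting density is bounded, and by (2.2)
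$$\Phi-\Phi_0=\sum_l\Delta_{n_l}+O(\Phi_0^{1/2}).$$
Each $\Delta_{n_l}(t)/\Phi_0(t)$ tends to $0$ as $t\to\infty$, because $J_{n_l}$ is compact. Dominated convergence gives $P\in\mathcal C$. In the admissible case the sum is bounded in modulus by $e^{-W}\Phi_0$. Since $W=o(\log\Phi_0)$, we get $P\in\mathcal C(W)$. ∎

### 5.2 A hidden second constraint

Take $P$ from Lemma 5.2, fix one of the schemes, and let $n\to\infty$ in $\mathbb S'$. We use the notation of Section 3, with $\Lambda=\lambda+o(1)$.

Let $\Pi^+$ be the law of $(X-a)/\sigma$ under the probability measure proportional to $e^{t_nx}\rho_n^+(dx)$. Let $\mathbf P^+$ denote i.i.d. sampling under $\Pi^+$. A point of the support of $\Pi^+$ is written uniquely as
$$Y=\ell N+\delta\zeta,\qquad N\in\mathbb Z,\quad|\zeta|\le1 .$$
Let $E_n$ be the event that all the $Y_i$ lie in this support and that
$$\sum_{i=1}^nN_i=0,\qquad\sum_{i=1}^n\zeta_i\ge0 .$$

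**Lemma 5.3.** *(a) $\bar\Pi=(1-\varepsilon_n)\Pi^++\varepsilon_n\Pi'$ for some law $\Pi'$, with $\varepsilon_n\le e^{-R^2/9}$. We have $\Pi^+(N=j)\le C\ell e^{-(j\ell)^2/4}$, and $\Pi^+(N=j)\sim\ell\phi(j\ell)$ uniformly for bounded $j\ell$. Under $\Pi^+$, given $N=j$, the density of $\zeta$ is $(1+o(1/n))\,\omega_{n,j}$, uniformly.*

*(b) Condition $\mathsf L(b/\ell)$ holds for every $0<b<2\pi$.*

*(c) If $\mathbf P^+(E_n)\,e^\theta\sqrt n/\ell\to\infty$, then $Q(E_n)\to1$.*

*Proof.* (a) The number $\varepsilon_n$ is the tilted mass of the positive measure $P-\rho_n^+$. By (5.3), the region $|y|\le M/2$ contributes at most $e^{-R^2/8}\Phi_0(t_n)/\Phi(t_n)$. By Chernoff's bound and (2.3) with $u=\pm M/2$, the rest contributes at most $2e^{-M^2/9}$.

On one tooth, $e^{t_nx}$ varies by a factor $1+O(\lambda\delta)=1+o(1/n)$, which gives the statement on $\zeta$. By Lemma 2.1, on the window $e^{t_n\sigma y}p_0(a+\sigma y)$ is proportional to $\exp(-y^2/2+o(1+y^2))$. With (5.3) this gives the statements on $N$.

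(b) Let $f_n$ be the density of $\ell(N+V)$, where $N$ is drawn under $\Pi^+$ and $V$ is independent and uniform on $[-\frac12,\frac12]$. By (a), $f_n$ is uniformly bounded and tends to $\phi$ in $L^1$. So its characteristic function is bounded in $L^2$ and tends uniformly to $e^{-y^2/2}$.

The characteristic function of $\ell N$ is obtained on multiplying by $(\ell y/2)/\sin(\ell y/2)$. This factor is bounded on $|y|\le b/\ell$ and tends to $1$ locally uniformly. On that interval the product differs from $\varphi_n$ by at most $2\varepsilon_n+b\delta/\ell=o(\ell)$. Hence (3.3) holds. The rest of $\mathsf L(b/\ell)$ follows from (2.3) and (5.1).

(c) Consider the weight $e^{-\Lambda Z_n}\mathbf 1_{Z_n\ge0}$ of (3.1). On $E_n$ we have $0\le Z_n\le n\delta$. So the integral of the weight over $E_n$ is at least
$$e^{-\Lambda n\delta}(1-\varepsilon_n)^n\,\mathbf P^+(E_n)\ge\tfrac12\mathbf P^+(E_n).$$
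The probability that some $Y_i$ lies outside the support of $\Pi^+$ is at most $n\varepsilon_n$. On the rest of $E_n^c$ the weight vanishes unless $\sum N_i\ge1$, in which case $Z_n\ge\ell-n\delta$. By (b), (3.7) and (5.2), the integral over $E_n^c$ is thus at most
$$n\varepsilon_n+e^{-\Lambda(\ell-n\delta)}\sup_xH_n(x)\le Ce^{-\theta}\ell/\sqrt n .$$
Comparing the two integrals proves (c). ∎

### 5.3 Lower bounds in entropy and in variation norm

**Theorem 5.1.** *Let $k_n=o(n)$, and assume that $k_n=O(n/\sqrt{\log n})$ or that $g(a_n)/\log n\to\infty$.*

*(a) If $k_n\lambda_n/n$ is unbounded, some $P\in\mathcal C$ with a bounded density satisfies $\limsup d_{n,k_n}=1$.*

*(b) Assume (H2), let $W$ be a remainder function, and define $\mathfrak c$ by (4.1). Some $P\in\mathcal C(W)$ with a bounded density satisfies*
$$\limsup K_{n,k_n}=\mathfrak c,\qquad\limsup d_{n,k_n}\ge1-e^{-\mathfrak c}.$$

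*Proof.* In case (a) put $\mathfrak c=\infty$. If $\mathfrak c=0$ take $P=P_0$. Otherwise let $\mathbb S$ be a set along which $k_n\lambda_n/n\to\infty$ in case (a), and along which the upper limit in (4.1) is a limit in case (b).

**Step 1: the schemes.** For rationals $0<\mathfrak c_1<\mathfrak c_2<\mathfrak c$, put
$$\ell:=\frac{\mathfrak c_2n}{k\lambda},\qquad\text{so that}\quad\theta=\frac{\mathfrak c_2n}k .$$
Then $\ell\to0$ and $\theta\to\infty$. The last condition in (5.1) follows from $\lambda k/n\to\infty$ if $k=O(n/\sqrt{\log n})$, and from (2.1) otherwise. In case (b), $\ell^2W(\tau_n)\to2\pi^2(\mathfrak c_2/\mathfrak c)^2$, so the scheme is $W$-admissible.

Let $\omega_{n,j}$ spread mass $e^{-\mathfrak c_1/k}$ uniformly on $[0,1/(2n)]$, and the remaining mass uniformly on $[-1,-\frac12]$. Take $P$ from Lemma 5.2 for this countable family, and fix one scheme.

**Step 2: the conditional law.** Let $B$ be the part of the support of $\Pi^+$ where $\zeta\ge0$. A single negative $\zeta_i$ makes $\sum\zeta_i$ negative. Hence
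$$E_n=\Big\{\sum N_i=0\Big\}\cap\{Y_1^n\in B^n\}.$$
By Lemma 5.3, and (3.5) with $L=7$ and $T=5/\ell$,
$$\mathbf P^+\Big(\sum N_i=0\Big)\ge\mathbf P(|Z_n|<0.7\,\ell)-n\varepsilon_n\ge\frac{c\,\ell}{\sqrt n}.$$
Given the $N_i$, all the $Y_i$ lie in $B$ with probability $(1+o(1))e^{-\mathfrak c_1n/k}$. Therefore
$$\mathbf P^+(E_n)\,e^\theta\sqrt n/\ell\ge c\,e^{(\mathfrak c_2-\mathfrak c_1)n/k}\to\infty .$$
Lemma 5.3(c) gives $Q(Y_1^k\in B^k)\to1$.

**Step 3: the distances.** On the other hand $\bar\Pi(B)=e^{-\mathfrak c_1/k}+o(1/n)$, so $\bar\Pi^{\otimes k}(B^k)\to e^{-\mathfrak c_1}$. Thus $\limsup d_{n,k_n}\ge1-e^{-\mathfrak c_1}$. Restricting both laws to the partition into $B^k$ and its complement gives $\limsup K_{n,k_n}\ge\mathfrak c_1$.

Let $\mathfrak c_1\uparrow\mathfrak c$. The reverse entropy inequality in (b) is Theorem 4.2. ∎

Together with Section 4, this gives the exact range of the principle.

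**Corollary 5.1.** *Let $k_n$ and $a_n$ be as in Theorem 5.1. Then $d_{n,k_n}\to0$ for all $P\in\mathcal C$ if and only if*
$$k_n^2\,g(a_n)=O(n^2).$$
*Under (H2), $d_{n,k_n}\to0$ for all $P\in\mathcal C(W)$ if and only if*
$$k_n^2\,g(a_n)=o\big(n^2\,W(h(a_n))\big).$$

**Example 5.1.** For fixed $k$ and the Weibull reference with shape $\alpha$, the exact ranges are as follows.

| Information on $\Phi/\Phi_0-1$ | Levels at which the principle is guaranteed |
|---|---|
| $o(1)$ | $a_n^\alpha=O(n^2)$ |
| $O(1/t)$ | $a_n^\alpha=o(n^2\log n)$ |
| $O(\exp(-\lambda(t)^{2\beta}))$, $0<\beta<1$ | $a_n^\alpha=o(n^{2/(1-\beta)})$ |
| $O(\Phi_0^{-\varepsilon})$, $\varepsilon>0$ | all $a_n\to\infty$ |

For Example 2.2 and the class $\mathcal C$, the exact range is $a_n\le2\log n+O(1)$.

**Remark 5.1.** For $P\in\mathcal C(W)$, the proof of Lemma 4.1 also gives $|D(z)|\le e^{-w/2}$ on $|z|\le1$. Take $W(t)=\log^2t$. By Cauchy's estimates, each cumulant of the tilted law then agrees with that of the reference up to $O(t^{-A})$, for every $A$. So, under (H2), Abelian estimates of higher moments such as those of [5] can by themselves improve the bound on $g(a_n)$ by at most a logarithmic factor.

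### 5.4 The possible limits of $X_1$ under the conditioned distribution

For every $P\in\mathcal C$ the standardized tilted law tends to $\mathcal N$. The next theorem describes all the ways in which the conditioned summand can depart from this.

**Theorem 5.2.** *Let $\mathcal L(P)$ be the set of weak limit points of the laws of $(X_1-a_n)/\sigma_n$ given $A_n$.*

*(a) If $\lambda_n=O(n)$, these laws converge to $\mathcal N$ for every $P\in\mathcal C$. Otherwise there is $P\in\mathcal C$, with a bounded density, such that $\mathcal L(P)$ contains every probability law on $\mathbb R$.*

*(b) Assume (H2), let $W$ be a remainder function, and define $\mathfrak c$ by (4.1) with $k_n=1$. Then $\mathcal L(P)\subset\mathcal B_{\mathfrak c}$ for every $P\in\mathcal C(W)$. Equality holds for some $P\in\mathcal C(W)$ with a bounded density.*

Call a law $\nu=f\mathcal N$ *smooth* if it is centered and $\log f$ is bounded and Lipschitz. The following fact is proved in the Appendix.

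**Lemma 5.4.** *For $0<\mathfrak c\le\infty$, the smooth laws with $K(\nu,\mathcal N)<\mathfrak c$ are weakly dense in $\mathcal B_{\mathfrak c}$.*

*Proof of Theorem 5.2.* By Theorems 4.1 and 4.2, only the existence statements remain, and we may assume $\mathfrak c>0$. In case (a) put $\mathfrak c=\infty$. Choose $\mathbb S$ as in the proof of Theorem 5.1, with $k_n=1$.

**Step 1: the schemes.** Let $\nu=f\mathcal N$ run through a countable dense subset of the laws in Lemma 5.4, and put $\kappa:=K(\nu,\mathcal N)$. Let $\varepsilon>0$ run through the rationals with $\kappa+\varepsilon<\mathfrak c$. Set
$$\ell:=\frac{n(\kappa+\varepsilon)}\lambda,\qquad\xi:=\frac{\log f-\kappa+\varepsilon}A ,$$
where the constant $A$ is so large that $|\xi|\le\frac12$. Let $\omega_{n,j}$ be uniform on $[\xi(j\ell),\xi(j\ell)+1/n]$.

As before, (5.1) holds, now with $\theta=n(\kappa+\varepsilon)$, and in case (b) the scheme is $W$-admissible. Take $P$ from Lemma 5.2 and fix one scheme.

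**Step 2: the cost of $E_n$.** Let $\mu_n$ be the law of $U:=\ell N$ under $\Pi^+$, and put $\nu_n:=f\mu_n/\int f\,d\mu_n$. By Lemma 5.3(a), $\nu_n\to\nu$ together with all moments, and $\int f\,d\mu_n\to1$. Note that $\int\xi\,d\nu=\varepsilon/A$.

Fix $\eta>0$ with $4\eta<\varepsilon$ and $\eta<(1-\eta)\varepsilon/A$, and let $r:=\lceil\eta n\rceil$. Consider the event
$$\Big|\sum_{i\le n-r}U_i\Big|\le\frac r2,\qquad\sum_{i\le n-r}\xi(U_i)\ge r,\qquad\sum_{i\le n-r}\log\frac{d\nu_n}{d\mu_n}(U_i)\le n(\kappa+\eta).$$
By Chebyshev's inequality its probability under $\nu_n^{\otimes(n-r)}$ tends to $1$. Its probability under $\mathbf P^+$ is therefore at least $\frac12e^{-n(\kappa+\eta)}$.

We use the last $r$ variables to bring the sum to $0$. Each of the next $r-1$ values $U_i$ is required to lie in $[-1,-\frac12]$ if the current sum is positive, and in $[\frac12,1]$ otherwise. Each requirement has conditional probability at least $1/10$. After these steps the sum lies in $[-1,1]\cap\ell\mathbb Z$. By Lemma 5.3(a), $U_n$ cancels it with probability at least $\ell/10$.

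On the resulting event, $\sum N_i=0$ and $\sum\zeta_i\ge r-r/2>0$. Hence
$$\mathbf P^+(E_n)\,e^\theta/\ell\ge\tfrac12\,10^{-r}e^{n(\varepsilon-\eta)}\to\infty ,$$
and Lemma 5.3(c) gives $Q(E_n)\to1$.

**Step 3: identification of the limit.** On $E_n$ we have $n^{-1}\sum\xi(Y_i)\ge-1/n-C\delta$. By exchangeability, $\liminf E_Q\,\xi(Y_1)\ge0$ along $\mathbb S'$.

Lemma 5.3(b) and Proposition 3.1(a), with $b\to2\pi$, give $\limsup K_{n,1}\le\kappa+\varepsilon$ along $\mathbb S'$. By Proposition 3.1(b) there is thus $\nu'\in\mathcal L(P)$ with
$$K(\nu',\mathcal N)\le\kappa+\varepsilon,\qquad\int\log f\,d\nu'\ge\kappa-\varepsilon .$$
It follows that
$$K(\nu',\nu)=K(\nu',\mathcal N)-\int\log f\,d\nu'\le2\varepsilon .$$
The set $\mathcal L(P)$ is weakly closed. Letting $\varepsilon\to0$ and using Pinsker's inequality gives $\nu\in\mathcal L(P)$. Lemma 5.4 then gives $\mathcal B_{\mathfrak c}\subset\mathcal L(P)$. ∎

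### 5.5 Differences between exceedance and the point condition

Section 4 has no analogue for the condition $(S_1^n=na_n)$, whatever the sequence $a_n\to\infty$. To see this, choose $n_l$ increasing with $a_{n_{l+1}}>n_la_{n_l}$. Add to $P_0$ atoms of mass $\eta_l>0$ at the points $a_{n_l}$, and restore the total mass as in Lemma 5.2. By (2.2), the $\eta_l$ can be taken so small that $\Phi=\Phi_0+O(\Phi_0^{1/2})$. Then Corollary 4.1 applies.

For $n=n_l$ the event $(S_1^n=na_n)$ has positive probability. On it, almost surely, every summand is an atom and none exceeds $a_n$. So all of them equal $a_n$, although the standardized tilted law tends to $\mathcal N$.

## 6 Appendix

**Proof of Lemma 2.1.** (a) Fix $\eta\in(0,1)$. The uniform convergence theorem for regularly varying functions [4] gives
$$|\psi((1\pm\eta)t)-\psi(t)|\ge c_\eta\,t\psi'(t)=c_\eta\,\lambda(t)\sigma(t).$$
So $y=o(\lambda(t))$ implies $h(x)\sim t$, and then $\sigma(t)^2g''(x)=\psi'(t)/\psi'(h(x))\to1$.

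For $x=\psi(t)+\sigma(t)y\ge x_0$ write
$$e^{tx}p_0(x)=c_0\,e^{g^*(t)}e^{-V_t(y)+q(x)}.$$
The function $V_t$ is convex, $V_t(0)=V_t'(0)=0$, and $V_t''\to1$ locally uniformly. Hence $V_t(y)\to y^2/2$, and $V_t(y)\ge|y|-C$ for large $t$.

On $[0,x_0]$ we have $e^{tx}p_0(x)\le Ce^{tx_0}$. This part is negligible, since $(g^*)'=\psi\to\infty$ and $\log\sigma(t)=O(\log t)$. Dominated convergence gives the first two relations in (2.2) and the assertions on the density. The third relation follows from
$$g^*(t)\ge\int_{t/2}^t(t-v)\psi'(v)\,dv\ge c\,\lambda(t)^2\qquad(t\text{ large}).$$

(b) Since $(g^*)''=\psi'$ and $\Phi\sim\Phi_0$, (2.2) gives for $u=o(\lambda(t))$
$$\log\frac{\Phi(t+u/\sigma(t))}{\Phi(t)}=\frac{u\psi(t)}{\sigma(t)}+\frac{u^2}2+o(1+u^2).\tag{6.1}$$
So the moments of $(X-\psi(t))/\sigma(t)$ under the tilted law tend to those of $\mathcal N$. This proves the claims on $m$, $s$ and $\mu_3$.

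For fixed $\varepsilon>0$ it follows that $m(\tau_n\pm\varepsilon/\sigma_n)=a_n+(\pm\varepsilon+o(1))\sigma_n$. As $m$ is increasing, $t_n=\tau_n+o(1/\sigma_n)$. Then $\sigma(t_n)\sim\sigma_n$ and $\psi(t_n)=a_n+o(\sigma_n)$, so (6.1) gives (2.3). ∎

**Proof of Lemma 5.1.** Since $M'=o(\lambda)$, Lemma 2.1(a) gives $h(x)\sim\tau$ uniformly on $J_n$. So $\inf J_n\to\infty$, and $p_0\le e^{-c\lambda^2}$ on $J_n$ by (2.1). The masses of $\rho_n^\pm$ are at most $2M'\sigma e^{-c\lambda^2}$, and the density of $\rho_n^+$ is at most $2n\ell\delta^{-1}e^{-c\lambda^2}$. Both bounds tend to $0$, by (5.2) and $\sigma\le\lambda$.

It remains to bound $\Delta_n$. By (2.2), $\Phi_0(t)\ge c\,\sigma(t)e^{g^*(t)}$ for all $t\ge t_0$.

**Case 1: $|t/\tau-1|\ge\eta$, with $\eta\in(0,1)$ fixed.** Put $\bar t:=\max(t,\tau)$. For $x\in J_n$,
$$g^*(t)-tx+g(x)=\int_{h(x)}^t(t-v)\psi'(v)\,dv\ge c_\eta\,\lambda(\bar t)^2 .$$
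For the inequality, keep only $v\in[t/(1+\eta/2),t]$ when $t>\tau$, and only $v\in[(1-\eta/2)\tau,(1-\eta/4)\tau]$ when $t<\tau$.

On each tooth $g$ varies by $O(\lambda\delta)=o(1)$. Hence
$$\int e^{tx}\rho_n^\pm(dx)\le CM\sigma\max_{x\in J_n}e^{tx-g(x)},$$
and therefore
$$\frac{|\Delta_n(t)|}{\Phi_0(t)}\le\frac{CM\sigma}{\sigma(t)}\,e^{-c_\eta\lambda(\bar t)^2}.$$
The prefactor is at most a fixed power of $\bar t$. Since $\lambda$ is regularly varying with positive index, $\log\bar t+W(t)=o(\lambda(\bar t)^2)$ uniformly in $t\ge t_0$. So both suprema in the lemma tend to $0$ over this range of $t$.

As $\eta$ is arbitrary, it now suffices to treat sequences $t\sim\tau$.

**Case 2: $t\sim\tau$.** For $|y|\le M'$ put
$$F(y):=\frac{c_0\,\sigma\,\chi(y)}{\Phi_0(t)}\exp\big(t(a+\sigma y)-g(a+\sigma y)\big),$$
$$\mathcal E:=\ell\sum_{|j\ell|<M'}F(j\ell)-\int_{-M'}^{M'}F(y)\,dy .$$
We have $F\le C\chi$ and $\int_{-M'}^{M'}F\le C$. The function $F$ is log-concave, hence unimodal, so $|\mathcal E|\le2\ell\max F\le C\ell$. Taking account of $q$ and of the width of the teeth,
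$$\frac{\Delta_n(t)}{\Phi_0(t)}=\mathcal E+O\Big(\lambda\delta+\sup_{J_n}|q|\Big)\to0.\tag{6.2}$$
This proves the first assertion.

Now assume (H2), and let $v_0:=2\pi/\ell$. We have $M'+v_0=o(\lambda)$ and $\lambda\sigma=h(a)/h'(a)$. So $F$ is holomorphic near the rectangle $|y|\le M'$, $|v|\le v_0$ of the plane $z=y+iv$, and $\sigma^2g''(a+\sigma z)\to1$ uniformly there. Taylor's formula in the vertical direction and (5.3) give
$$|F(y+iv)|\le F(y)\,e^{(1+o(1))v^2/2}.\tag{6.3}$$

Let $\Gamma$ be the upper half of the boundary of the rectangle, run from $M'$ to $-M'$. Apply the residue theorem to $F(z)\cot(\pi z/\ell)$ and Cauchy's theorem to $F$. Since $F(\bar z)=\overline{F(z)}$, we obtain
$$\mathcal E=2\operatorname{Re}\int_\Gamma\frac{F(z)\,dz}{1-e^{-2\pi iz/\ell}} .$$
On the top side the denominator has modulus at least $e^{v_0^2}/2$. On the vertical sides it equals $1+e^{v_0v}$, because $M'\in(\mathbb Z+\frac12)\ell$. Also $F(\pm M')\le Ce^{-R^2/2}$ by (5.3). With (6.3) this gives
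$$|\mathcal E|\le Ce^{-(1-o(1))v_0^2/2}+Cv_0e^{-R^2/2}.$$
Here $q=0$ and $v_0^2=o(R^2)$, so (6.2) yields
$$\frac{|\Delta_n(t)|}{\Phi_0(t)}\le\exp\Big(-(1-o(1))\frac{2\pi^2}{\ell^2}\Big).$$
Finally $W(t)\sim W(\tau)$, and admissibility gives $W(\tau)\le(1-\varepsilon)2\pi^2/\ell^2$ for some $\varepsilon>0$. The second assertion follows. ∎

**Proof of Lemma 5.4.** Let $\mathfrak c<\infty$ and $\nu=f\mathcal N\in\mathcal B_{\mathfrak c}$. After mixing with a small proportion $\eta$ of $\mathcal N$, we may assume that $f\ge\eta$ and, by convexity, that $K(\nu,\mathcal N)<\mathfrak c$.

Truncate $f$ from above, mollify it, and renormalize. This gives a bounded Lipschitz density which is at least $\eta/2$. By dominated convergence, the changes in $L^1(\mathcal N)$, in the mean and in $K$ can be made arbitrarily small.

Now $\int\sin y\,d\mathcal N=0$ and $\int y\sin y\,d\mathcal N\ne0$. So adding a small multiple of $\sin y$ restores mean zero, and keeps the density above $\eta/4$. This changes $K$ arbitrarily little, because $|\log f|\le f+\log(4/\eta)$ for all such densities. The resulting law is smooth.

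For $\mathfrak c=\infty$, every law is a weak limit of centered laws with bounded, compactly supported densities, since the mean can be corrected by a small mass placed far away. Each of these lies in a ball of finite radius, and the first part applies. ∎
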